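# Optimality of Belief Propagation for Subgraph Detection in Unweighted Graphs with Imperfect Side-information

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study the recovery of a dense subgraph hidden in an Erdős-Rényi (ER) graph when some nodes, called cues, are reported, possibly wrongly, to belong to it. At large degree, a scalar recursion gives the error of Belief Propagation (BP). We show that, outside a countable set of Signal-to-Noise Ratios λ, no efficient algorithm has a smaller asymptotic error, assuming that a vector planted in a random subspace of dimension $n^{1-\delta}$ is hard to find. This assumption contains no sharp constant, yet it yields the threshold $\lambda=1/e$ and the exact amount by which cues move it. The result holds for edge probabilities from $1/2$ down to nearly $n^{-\delta}$, and the assumption is expected to hold for every $\delta<1/3$. The main tool is an unconditional inequality that converts Gaussian noise into random edges with an arbitrarily small loss of signal.**

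***Index Terms*— Subgraph detection, Belief Propagation, side-information, average-case reductions**

## I. Introduction and Related Literature

Finding a small, densely linked group of nodes in a large network is a basic inference task. It is also a standard example in which efficient algorithms appear to fall short of what is statistically possible.

In the model $G(K,n,p,q)$, pairs inside a hidden set of $K$ out of $n$ nodes are linked with probability $p$, and all other pairs with probability $q<p$. The effective Signal-to-Noise Ratio (SNR) is

$$\lambda=\frac{K^2(p-q)^2}{(n-K)q(1-q)}.\tag{1}$$

For large degree and small $K/n$, BP recovers the set when $\lambda>1/e$ and fails when $\lambda<1/e$, whereas exhaustive search succeeds for every $\lambda>0$ [2], [3]. Kadavankandy, Avrachenkov, Cottatellucci and Sundaresan [1] added imperfect cues. They derived a scalar recursion for BP and showed that a fixed fraction of cues removes the threshold as $K/n\to0$; see also [4]. This leaves open whether the cues are necessary, that is, whether the recursion describes one algorithm or all efficient computation. The latter is conjectured in [5].

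Most of the evidence concerns restricted algorithms. The constant $1/e$ is a barrier for local algorithms [2] and for low-degree polynomials [6]. With Gaussian noise, polynomials of constant degree [7], and even of degree $o(n)$ under a stability condition [8], do not improve on message passing. Hardness of recovery can also be derived from a low-degree conjecture applied to the planted model itself [9].

Reductions address all efficient algorithms. Those from planted clique and its variants [10]–[12] do not identify constants. The reduction in [13] gives exact testing errors, but it is for Gaussian noise and assumes a sharp threshold. Graphs present a further obstacle: thresholding a Gaussian entry to obtain an edge multiplies the SNR by at most $2/\pi$, and by a vanishing factor when $q\to0$.

*Our Contributions:* We prove that an efficient algorithm that beats the recursion of [1] on $G(K,n,p,q)$ would find a planted vector in a random subspace, polynomially far from the regime where this is known to be possible (Theorem 2). To overcome the obstacle above, we prove a rounding inequality that loses an arbitrarily small fraction of the SNR (Theorem 1). We know of no earlier reduction that gives the exact threshold for this graph model. Our result requires average degree at least $n^{2/3+\varepsilon}$, so it does not cover the bounded-degree setting of [1].

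Several ingredients are borrowed. Hiding a subspace in the top of a random spectrum is an idea of [14]. Lemma 2 was suggested by the failure of Cramér's theorem in free probability [15], and it uses a known duality for characteristic polynomials [16]. Lemma 3 runs the conditioning technique of [17], [18] in reverse. The induction in Theorem 1 follows the pattern of Bonami's proof of hypercontractivity [19].

*Notation:* We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $X+u$ for $X+uI$. Throughout, $Z\sim\mathcal N(0,1)$, and whp means with probability tending to one. Constants $C$ do not depend on $n$. We denote by $\Gamma$ the law of a symmetric $n\times n$ matrix with independent centred Gaussian entries, of variance 1 off the diagonal and 2 on it. Unless stated otherwise, $Y$ and $Y'$ are independent with law $\Gamma$. Densities may be signed, and $\|f\|_1$ is their total variation norm. A function is *regular* if it is smooth and each derivative grows at most exponentially. An algorithm is *efficient* if it runs in randomized polynomial time with polynomial advice.

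Section II gives the model and the assumption. Section III constructs the reduction and Section IV analyses it. Section V treats small subgraphs and Section VI concludes.

## II. System Model

### A. Graph and cues

Fix $\kappa\in(0,1/2]$, $\alpha\in[0,1)$, $\beta\in(0,1)$ and $\lambda>0$. For $q=q(n)\le1/2$ put

$$K=\lfloor\kappa n\rfloor,\qquad \theta=\lambda(1-\kappa)/\kappa^2,\qquad p=q+\sqrt{\theta q(1-q)/n},$$

so that (1) holds in the limit. The hidden set $S$ is uniform among sets of size $K$, and $\sigma$ is its indicator vector. As in [1], the cue indicators $c_i$ are independent given $\sigma$, with

$$\mathbb P(c_i=1\mid\sigma_i=1)=\alpha\beta,\qquad \mathbb P(c_i=1\mid\sigma_i=0)=\frac{\kappa\alpha(1-\beta)}{1-\kappa}.$$

We encode a graph with edge set $E$ by $A_e=(\mathbf 1_{e\in E}-q)/\sqrt{q(1-q)}$, for each pair $e$ of distinct nodes. Thus $|A_e|\le q^{-1/2}$ and $\mathbb E[A_{ij}\mid\sigma]=\sqrt{\theta/n}\,\sigma_i\sigma_j$.

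### B. Belief Propagation

Consider one Bernoulli($\kappa$) label $\sigma$, its cue $c$, and the observation $y_t=t\sigma+B_t$, where $B_t$ is a Brownian motion. Define

$$m_t=\mathbb E[\sigma\mid c,y_t],\quad v_t=m_t(1-m_t),\quad \psi(t)=\mathbb E m_t^2,\quad \mathcal E(t)=\kappa^{-1}\mathbb E\min(m_t,1-m_t).$$

The error $\mathcal E$ is continuous and nonincreasing. The filtering equation is $dm_t=v_t\,d\bar B_t$, where $\bar B$ is a Brownian motion for the observed filtration. It gives $\psi'(t)=\mathbb Ev_t^2>0$.

The recursion [1, Eq. (11)] is $\mu^{(0)}=0$, $\mu^{(t+1)}=\theta\psi(\mu^{(t)})$. Indeed, with $\Xi=e^{-\mu/2-\sqrt\mu Z}$, Bayes' rule gives

$$\theta\psi(\mu)=\mathbb E\frac{\lambda\alpha\beta^2(1-\kappa)/\kappa}{\beta+(1-\beta)\Xi}+\mathbb E\frac{\lambda(1-\alpha\beta)^2(1-\kappa)}{\kappa(1-\alpha\beta)+(1-\kappa-\alpha\kappa(1-\beta))\Xi}.\tag{2}$$

At large degree, BP takes the form

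$$y^{t+1}=\sqrt{\theta/n}\,Am^t-\theta\bar v^tm^{t-1},\qquad y^0=m^{-1}=0.$$

Here $m_i^t$ is the posterior mean at time $\mu^{(t)}$ evaluated at $(c_i,y_i^t)$, and $\bar v^t$ is the average of $m_i^t(1-m_i^t)$. By state evolution [18] and its universality [20], the estimate $\hat S=\{i:m_i^t>1/2\}$ satisfies $|\hat S\Delta S|/K\to\mathcal E(\mu^{(t)})$ when $nq$ grows polynomially. Put

$$\mu^+=\inf\{\mu>0:\theta\psi(\mu)<\mu\}.$$

For $\lambda'>\lambda$ we have $\mu^{(\infty)}(\lambda)\le\mu^+(\lambda)\le\mu^{(\infty)}(\lambda')$. Hence $\mu^+=\mu^{(\infty)}$ for all but countably many $\lambda$.

### C. The hardness assumption

Fix $\delta\in(0,1/3)$, and let $k=\lfloor n^{1-\delta}\rfloor$ and $d=2k+1$. Given $m\in(0,1)^n$, draw independent $\sigma_i\sim\mathrm{Bernoulli}(m_i)$ and standardize them as $\zeta_i=(\sigma_i-m_i)/\sqrt{m_i(1-m_i)}$. A planted vector instance is

$$G=[\,\zeta+z'/n,\ H\,]\,O,$$

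where $z'\in\mathbb R^n$ and $H\in\mathbb R^{n\times2k}$ are standard Gaussian and $O$ is a uniform orthogonal $d\times d$ matrix, all independent.

**Assumption PV($\delta$).** *Let $\varepsilon>0$, and let $m=m(n)$ satisfy $\min_i m_i(1-m_i)\ge n^{-o(1)}$. Given $G$, any efficient algorithm outputs a unit vector $\hat\zeta$ with $\langle\hat\zeta,\zeta\rangle\ge\varepsilon\sqrt n$ only with probability $n^{-\omega(1)}$.*

This is the planted vector problem [21], with coordinates that are independent but need not be identically distributed. The first two moments of every $\zeta_i$ are Gaussian. In the analogous single-index models, statistical query and low-degree algorithms need $n\gtrsim d^{3/2}$ samples [22], which corresponds to $\delta\ge1/3$. The noise $z'/n$ rules out the known lattice algorithms, which need exponentially small noise [23].

The low-degree evidence extends to unequal laws. Without noise, the calculation in [21] gives the squared norm of the degree-$D$ likelihood ratio as

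$$\sum_{|a|\le D}\mathbb E\langle u,u'\rangle^{|a|}\prod_i(\mathbb Eh_{a_i}(\zeta_i))^2.$$

Here $u,u'$ are independent uniform unit vectors in $\mathbb R^d$, and the $h_j$ are normalized Hermite polynomials. In a nonzero term, every nonzero $a_i$ is at least 3. The terms with $|a|=j$ therefore sum to at most $(n^{1/3+o(1)}\sqrt{j/d})^j$, and the total is $1+o(1)$ for $D\le n^{1/3-\delta-\varepsilon}$. This evidence is not used in the proofs.

## III. Reduction Algorithm

The matrix $GG^T$ contains the wanted rank-one term together with $2k$ Gaussian decoys. We construct a background noise that cancels the decoys in law. Side-information then supplies the part of the signal that BP can find. Both constructions are Gaussian, so we begin with the tool that transfers them to graphs.

Throughout this section, $\rho\in(0,1)$ is fixed and $n^{-\delta'}\le q\le1/2$ for some $\delta'<\delta$. Put $\varepsilon_1=(\delta-\delta')/4$ and $\tau=n^{-\delta/2+\varepsilon_1}$, so that $\tau q^{-1/2}\le n^{-\varepsilon_1}$. Fix an even integer $r\ge4/\varepsilon_1$.

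### A. From Gaussian noise to edges

**Lemma 1.** *There is $C_0=C_0(r,\rho)$ with the following property. Let $A$ have mean 0 and variance 1, with $|A|\le L$, and put $\omega(y)=C_0L(1+|y|)^r$. For every $N$ and every regular $\varphi:\mathbb R\to\mathbb R^N$,*

$$\mathbb E\big\|\mathbb E\varphi(Z)+\rho A\,\mathbb E\varphi'(Z)\big\|_r\le\mathbb E\big(\|\varphi(Z)\|_r^r+\omega(Z)^r\|\varphi'(Z)\|_r^r\big)^{1/r}.$$

*Proof:* Call the two sides $\mathsf L$ and $\mathsf R$. Put

$$a=\mathbb E\varphi,\qquad b=\mathbb E\varphi'=\mathbb E[Z\varphi],\qquad s=\mathbb E[(1+|Z|)^r\|\varphi'\|_r]\ge\|b\|_r.$$

By Jensen's inequality,

$$\mathsf R\ge\mathbb E\|\varphi\|_r,\qquad \mathsf R\ge\big(\|a\|_r^r+(C_0Ls)^r\big)^{1/r}.\tag{3}$$

Choose $\epsilon\in(0,1/6)$ with $\rho':=\frac{(1+\epsilon)\rho^2}{(1-\epsilon)(1-6\epsilon)}<1$. If $Ls\ge\epsilon\|a\|_r$, then $\mathsf L\le(L/\epsilon+1)s\le\mathsf R$ for large $C_0$. By homogeneity we may therefore assume $\|a\|_r=1$ and $Ls<\epsilon$.

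Write $b=b_0a+h$ with $b_0=\sum_ja_j^{r-1}b_j$. Then $|b_0|\le s$, $\|h\|_r\le2s$ and $\sum_ja_j^{r-1}h_j=0$. Put

$$r'=\frac r{r-1},\qquad Q=(r-1)\sum_ja_j^{r-2}h_j^2,\qquad a^*_j(t)=a_j^{r-1}+t(r-1)a_j^{r-2}h_j.$$

For $\nu\in\{r,r'\}$ and all real $x$,

$$|1+x|^\nu\le1+\nu x+\tfrac12(1+\epsilon)\nu(\nu-1)x^2+Cx^r.$$

We apply this coordinatewise and use $(1+x)^{1/\nu}\le1+x/\nu$. For all real $t$ this gives

$$\max\big(\|a+th\|_r,\ \|a^*(t)\|_{r'}\big)\le1+\tfrac12(1+\epsilon)t^2Q+Ct^rs^r.\tag{4}$$

For an upper bound, take $t=\rho A$ and write $a+tb=(1+tb_0)\big(a+\frac{t}{1+tb_0}h\big)$. Since $|tb_0|\le\epsilon$, (4) gives

$$\mathsf L\le1+\frac{(1+\epsilon)\rho^2}{2(1-\epsilon)}Q+C(Ls)^r.\tag{5}$$

For a lower bound, Hölder's inequality and (4) give

$$1+Q=\mathbb E\langle a^*(Z),\varphi(Z)\rangle\le\mathbb E\big[\big(1+\tfrac12(1+\epsilon)Z^2Q+CZ^rs^r\big)\|\varphi\|_r\big].$$

Comparing $Z$ with an independent copy, we have

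$$\mathbb E\|\varphi-a\|_r\le\int2\,\mathbb P(Z<y)\mathbb P(Z>y)\|\varphi'(y)\|_r\,dy\le2s.$$

For even $2\le j\le r$, integration by parts gives $\mathbb E[Z^j\|\varphi\|_r]\le(j-1)\mathbb E[Z^{j-2}\|\varphi\|_r]+s$. Hence $\mathbb E[Z^2\|\varphi\|_r]\le1+3\epsilon$ and $\mathbb E[Z^r\|\varphi\|_r]\le C$. It follows that

$$\mathbb E\|\varphi\|_r-1\ge(\tfrac12-3\epsilon)Q-Cs^r.$$

Together with (3) and (5), this yields $\mathsf L-1\le\rho'(\mathsf R-1)+C(Ls)^r$, with $C$ independent of $C_0$. Finally, (3) and concavity in $(Ls)^r\in[0,1]$ give $\mathsf R-1\ge(C_0-1)(Ls)^r$. Taking $C_0$ large completes the proof. □

For a regular density $f$ with respect to $\Gamma$, define

$$\mathcal R_\rho f(A)=\mathbb E\Big[f(Y)\prod_e(1+\rho A_eY_e)\Big].$$

This is a signed density with respect to the ER law $G(n,q)$. It is characterized by its moments: for each set $I$ of pairs, it gives $\prod_{e\in I}A_e$ the integral $\rho^{|I|}\mathbb E[f\prod_{e\in I}Y_e]$. It thus nearly preserves all multilinear statistics, and the issue is its positivity.

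Take $L=q^{-1/2}$ in Lemma 1, put $\omega_I=\prod_{e\in I}\omega(Y_e)$ and $\partial_I=\prod_{e\in I}\partial/\partial Y_e$, and define the seminorm

$$\mathcal N(f)=\mathbb E\Big(\sum_{I\ne\emptyset}|\omega_I\,\partial_If(Y)|^r\Big)^{1/r}.$$

**Theorem 1.** *Every regular $f$ satisfies $\|\mathcal R_{\rho^2}f\|_1\le\|\mathcal R_\rho f\|_1\le\|f\|_1+\mathcal N(f)$.*

*Proof:* The density $\mathcal R_{\rho^2}f$ is obtained from $\mathcal R_\rho f$ by resampling each pair with probability $1-\rho$. This is a Markov operation, which proves the first inequality.

For a set $J$ of pairs, let $f_J$ be the expectation of $f\prod_{e\in J}(1+\rho A_eY_e)$ over $(Y_e)_{e\in J}$. With $A\sim G(n,q)$, put

$$\Phi_J=\mathbb E\big\|(\omega_I\partial_If_J)_{I\cap J=\emptyset}\big\|_r.$$

Take $e\notin J$ and freeze all variables except $Y_e$ and $A_e$. Apply Lemma 1 to

$$\varphi(Y_e)=(\omega_I\partial_If_J)_{I\cap(J\cup\{e\})=\emptyset}.$$

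This gives $\Phi_{J\cup\{e\}}\le\Phi_J$. Initially $\Phi_\emptyset\le\|f\|_1+\mathcal N(f)$. When $J$ contains all pairs, $\Phi_J\ge\|\mathcal R_\rho f\|_1$. □

### B. Cancelling the decoys

Let $D$ be diagonal with entries in $(0,C]$. Suppose their empirical law converges to that of a variable $V>0$ with $\mathbb EV^2<1$. Put

$$B=D^{-1},\qquad \Sigma=n^{-1/2}D^{1/2}HH^TD^{1/2}.$$

Let $u\in\mathbb R^k$ have density proportional to $e^{-n\|u\|^2/2}\prod_{j<l}(u_j-u_l)^4$. For $\eta>0$, put

$$\Lambda(x)=\max(|x|,\eta),\qquad \ell(x)=\log\Lambda(x)+\tfrac12\big(x^2/\Lambda(x)^2-1\big).$$

Then $\ell(x)=\log|x|$ for $|x|\ge\eta$. Also $\ell'(x)=x/\Lambda(x)^2$ is bounded by $\eta^{-1}$ and is $\eta^{-2}$-Lipschitz. Define

$$F_u(Y)=\prod_{j=1}^k\frac{\det(B+u_j-Y/\sqrt n)}{\det B},\qquad \tilde F_u(Y)=\prod_{j=1}^k\frac{e^{\operatorname{tr}\ell(B+u_j-Y/\sqrt n)}}{\det B}.$$

For real symmetric $X$ and complex $\Delta$, apply $\log x\le(x^2-1)/2$ to the singular values of $\Lambda(X)^{-1}(X+\Delta)$. This gives

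$$\log|\det(X+\Delta)|\le\operatorname{tr}\ell(X)+\operatorname{Re}\operatorname{tr}(\ell'(X)\Delta)+\|\Delta\|_F^2/(2\eta^2).\tag{6}$$

In particular, $|F_u|\le\tilde F_u$.

**Lemma 2.**

*(a) The signed measure $(\mathbb E_uF_u)\Gamma$ has mass one, and its convolution with the law of $\Sigma$ is $\Gamma$.*

*(b) For fixed $u$, the probability law proportional to $\tilde F_u\Gamma$ can be coupled with $\Gamma$ so that the two matrices differ by at most $2k/(\eta\sqrt n)$ in operator norm.*

*(c) For small enough fixed $\eta$, $\mathbb E\tilde F_u(Y)\to1$.*

*Proof:* (a) Put $\Phi(X,u)=\prod_j\det(X+u_j)$ and $Q_j=(X+u_j)^{-1}$. The second derivative of $\Phi$ in the direction $Y$, averaged over $Y$, equals

$$\Phi\cdot\Big[\sum_j\big(\operatorname{tr}Q_j^2-(\operatorname{tr}Q_j)^2\big)+2\sum_{j\ne l}\operatorname{tr}Q_jQ_l\Big].$$

By the resolvent identity, this is the negative of

$$\sum_j\partial_{u_j}^2\Phi+4\sum_{j\ne l}\frac{\partial_{u_j}\Phi}{u_j-u_l}.$$

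Integrating by parts in $Y$ and $u$, the $t$-derivative of $\mathbb E\Phi(X-\sqrt{t/n}\,Y,\sqrt t\,u)$ is $1/(2n)$ times the mean of the sum of these two expressions. It therefore vanishes, so

$$\mathbb E\Phi(X-Y/\sqrt n,u)=(\det X)^k.$$

For small symmetric $X$, a Gaussian shift now gives

$$\mathbb E\big[F_u(Y)e^{\sqrt n\operatorname{tr}(XY)/2}\big]=e^{n\operatorname{tr}X^2/4}\det(I-DX)^k.$$

The same transform of $\Sigma$ is $\det(I-DX)^{-k}$. Their product is the transform of $\Gamma$.

(b) The law is stationary for the Langevin equation

$$dY=(-Y+2\nabla\log\tilde F_u)\,dt+\sqrt2\,d\mathcal B,$$

where $\mathcal B$ is the matrix Brownian motion with $\mathcal B_1\sim\Gamma$. The stationary solution at time zero is

$$\sqrt2\int_{-\infty}^0e^t\,d\mathcal B_t+2\int_{-\infty}^0e^t\,\nabla\log\tilde F_u\,dt.$$

The first term has law $\Gamma$, and $\|\nabla\log\tilde F_u\|\le k/(\eta\sqrt n)$.

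(c) Tilt the joint law of $(u,Y)$ by $\tilde F_u(Y)$, and put $X_0=B-Y/\sqrt n$. It suffices to show that, whp under this law, $X_0+u_j\succeq\eta$ for all $j$. On that event $F_u=\tilde F_u$, so (a) gives

$$(1-o(1))\,\mathbb E\tilde F_u\le1\le\mathbb E\tilde F_u.$$

By (b), the tilt changes $X_0$ by $o(1)$ in norm.

*The spectral edge.* Put $u_*=\mathbb EV$. For small $s>0$ and a standard Gaussian vector $z$, the Sudakov–Fernique inequality gives, under $\Gamma$,

$$\mathbb E\lambda_{\max}(-X_0)\le\mathbb E\max_{\|x\|=1}\Big(\frac{2\langle z,x\rangle}{\sqrt n}-x^TBx\Big)\le\frac1n\operatorname{tr}(B-s)^{-1}-s.$$

The right side tends to $u_*-s\big(1-\mathbb E\frac{V^2}{1-sV}\big)$, which is less than $u_*$. By Gaussian concentration, there is $c_0>0$, independent of $\eta$, such that $X_0+u_*\succeq3c_0$ whp.

*The potential.* By Pastur's theorem [24], the spectral law of $X_0$ converges weakly in probability to a law $\pi$. Its transform $g(z)=\int(x+z)^{-1}d\pi(x)$ satisfies, for $\operatorname{Im}z>0$,

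$$g=\mathbb E(V^{-1}+\phi)^{-1},\qquad \phi(z)=z-g(z).$$

As in [25], taking imaginary parts gives $\mathbb E|V^{-1}+\phi|^{-2}<1$. Therefore

$$\operatorname{Re}\phi'=\operatorname{Re}\big(1-\mathbb E(V^{-1}+\phi)^{-2}\big)^{-1}\ge\tfrac12.$$

On $[u_*,\infty)$, the function $\phi$ is real and continuous and tends to infinity. Wherever $\phi\ge0$ it solves $z=\phi+\mathbb E(V^{-1}+\phi)^{-1}$. The right side is increasing in $\phi\ge0$ and equals $u_*$ at zero. Hence $\phi(u_*)=0$.

Put $\Psi(t)=-t^2/2+n^{-1}\operatorname{tr}\ell(X_0+t)$. Define $\tilde\Psi\ge\Psi$ in the same way, with $\log|x+i\eta|$ in place of $\ell(x)$. Uniformly in $t$,

$$\tilde\Psi'(t)=-\operatorname{Re}\phi(t+i\eta)+o_P(1).$$

For small $\eta$ we thus have, whp,

$$\tilde\Psi(t)\le\tilde\Psi(u_*)+\tfrac{c_0}{16}|t-u_*|-\tfrac14(t-u_*)^2.$$

For $|t-u_*|\le c_0$, the derivative $\Psi'$ is bounded and $\Psi\ge\tilde\Psi-\eta^2/(8c_0^2)$. So we can fix $\eta,b\le c_0$ such that $\Psi\ge\tilde\Psi(u_*)-c_0^2/16$ on $I_0=[u_*-b,u_*+b]$. Then

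$$\Psi(t)\le\min_{I_0}\Psi-\tfrac18(t-u_*)^2\qquad\text{for }|t-u_*|\ge c_0.$$

*Confinement.* Given $Y$ and the other coordinates, $u_j$ has density proportional to $P(t)^2e^{n\Psi(t)}$, for a polynomial $P$ of degree less than $2k$. Expansion in Legendre polynomials gives, outside $I_0$,

$$P(t)^2\le\frac{2k^2}{b}\Big(\frac{2|t-u_*|}{b}\Big)^{4k}\int_{I_0}P^2.$$

Since $k=o(n)$, the conditional probability that $|u_j-u_*|\ge c_0$ is $e^{-\Omega(n)}$. A union bound gives $X_0+u_j\succeq2c_0\ge\eta$ for all $j$, whp. □

### C. Using the side-information

Fix $\Theta>\theta$ and $\gamma_1$ with $\Theta\psi(\gamma_1)<\gamma_1$. By Sard's theorem, $t-\Theta\psi(t)$ has a regular value $t_0\in(0,\gamma_1-\Theta\psi(\gamma_1))$. The sequence

$$t_{s+1}=t_0+\Theta\psi(t_s)$$

increases to the first point $\gamma<\gamma_1$ at which this value is attained. There $\Theta\psi'(\gamma)<1$, so the convergence is geometric. Choose $T=O(\log n)$ with $\gamma-t_{T-1}\le1/n$.

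Take $n$ independent copies of the scalar model of Section II-B. From now on $\sigma,c,y_t,m_t,v_t$ are vectors. We call $(c,(y_t)_{t\le\gamma})$ the *record*. Given the record, the labels are independent with means $m=m_\gamma$. Let $G$ be a planted vector instance for these labels.

Put $D=\sqrt\Theta\operatorname{diag}(v_\gamma)$, so that $\mathbb EV^2=\Theta\psi'(\gamma)<1$, and put $\vartheta=\sqrt{\Theta/n}$. Then

$$n^{-1/2}D^{1/2}GG^TD^{1/2}=\vartheta\xi\xi^T+\Sigma,\qquad \xi=\sigma-m+\operatorname{diag}(v_\gamma)^{1/2}z'/n.$$

Use the conventions $m_{t_{-1}}=0$, $\psi(t_{-1})=0$ and $P_{-1}=I$. For $0\le s<T$, define

$$w_s=\sqrt{\psi(t_s)-\psi(t_{s-1})},\qquad x_s=\frac{m_{t_s}-m_{t_{s-1}}}{\sqrt n\,w_s},\qquad o_s=\frac{y_{t_{s+1}}-y_{t_s}}{\sqrt{t_{s+1}-t_s}}.$$

Since $t_{s+1}-t_s=\Theta w_s^2$, we have $o_s=\sqrt\Theta\,w_s\sigma+z_s$. Here $z_s$ is standard Gaussian, independent of $\sigma$ and of the record up to time $t_s$.

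Let $U_0,\dots,U_{T-1}$ be the Gram–Schmidt orthonormalization of the $x_s$, and let $U$ be the matrix with these columns. Let $P_s$ project onto the orthogonal complement of $U_0,\dots,U_s$. Put $P=P_{T-1}$ and $L_s(z)=U_s(P_sz)^T+(P_sz)U_s^T$. Define

$$M=\sum_s\big[L_s(o_s)+\vartheta nw_s^2U_sU_s^T\big]+n^{-1/2}PD^{1/2}GG^TD^{1/2}P,\tag{7}$$

$$N_0=\sum_s\big[L_s(z_s)+\sqrt2\langle z_s,U_s\rangle U_sU_s^T\big],\qquad M^*=\vartheta\sigma\sigma^T+N_0+P\Sigma P.$$

The matrix $M$ is computable from $G$ and the record, whereas $M^*$ serves only for the analysis.

Call the record *good* if the following three conditions hold:

- Every row of $U$ has norm at most $n^{-1/2}\log^2n$.
- $\min_im_i(1-m_i)\ge\exp(-\log^{2/3}n)$.
- The empirical distribution function of the $m_i$ is within $n^{-1/4}$ of their common distribution function.

For a good record and a diagonal matrix $X$, expanding $P=I-UU^T$ gives

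$$|(PXP)_{ij}|\le3\|X\|\,n^{-1}\log^4n\qquad(i\ne j).\tag{8}$$

**Lemma 3.**

*(a) $N_0+PY'P$ has law $\Gamma$ and is independent of $(\sigma,c)$.*

*(b) Whp the record is good, $\max_e|M_e^*|\le\tau$ and $\|M^*\|_F\le n^2$.*

*(c) $\|M-M^*\|_F^2=O_P(\log n)$.*

*Proof:* (a) Condition on $\sigma$ and on the record up to time $t_s$. The $s$th summand of $N_0$ plus $P_sY'P_s$ then has the law of $P_{s-1}Y'P_{s-1}$. Apply this for $s=T-1,\dots,0$.

(b) For $s\ge1$ we have $w_s^2\ge(t_s-t_{s-1})/C$. By the filtering equation, given the record up to $t_{s-1}$, the coordinates of $\sqrt n\,x_s$ are independent, centred and uniformly subgaussian. For $s=0$ they are bounded.

Each $\langle x_s,x_{s'}\rangle$ therefore has mean $\mathbf 1_{s=s'}$ and variance $O(1/n)$. Whp the Gram matrix of the $x_s$ is $I+o(1)$, and all their entries are at most $n^{-1/2}\log n$ in absolute value. This proves the first condition of goodness. The second follows from $\max_i|y_{\gamma,i}|=O_P(\sqrt{\log n})$, and the third from the Dvoretzky–Kiefer–Wolfowitz inequality.

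It follows that, whp, the entries of $N_0$ are at most $n^{-1/2+o(1)}$. An off-diagonal entry of $P\Sigma P$ is $n^{-1/2}$ times a sum of $2k$ independent products of Gaussians. By (8) and Bernstein's inequality, all such entries are at most $n^{-\delta/2+o(1)}$ whp. The diagonal entries are $O(\sqrt n)$ whp, which also gives the Frobenius bound.

(c) Put $\chi_s=\langle\sigma,U_s\rangle$. We have the orthogonal decomposition

$$\sigma\sigma^T=\sum_s\big[\chi_sL_s(\sigma)+\chi_s^2U_sU_s^T\big]+P\sigma\sigma^TP.$$

Comparing blocks gives, whp,

$$\|M-M^*\|_F^2\le C\sum_s\big[(\chi_s-\sqrt n\,w_s)^2+\langle z_s,U_s\rangle^2\big]+C\|P(\sigma-\xi)\|^2.$$

The last term is $O_P(1)$, because $Pm_{t_{T-1}}=0$ and $\mathbb E\|m-m_{t_{T-1}}\|^2\le1$. Each $\langle z_s,U_s\rangle$ is standard normal.

For the remaining terms, put $\Pi=I-P_{s-1}$ and $\sigma'=\sigma-m_{t_{s-1}}$. Then

$$\chi_s=\frac{\langle\sigma',x_s\rangle-\langle\Pi\sigma',\Pi x_s\rangle}{(\|x_s\|^2-\|\Pi x_s\|^2)^{1/2}}.$$

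The projection $\Pi$ has rank at most $T$ and is determined at time $t_{s-1}$. Hence $\mathbb E\|\Pi\sigma'\|^2\le T$ and $\mathbb E\|\Pi x_s\|^2\le CT/n$. Whp, for all $s$,

$$|\chi_s-\sqrt n\,w_s|\le C|\langle\sigma',x_s\rangle-\sqrt n\,w_s|+C\sqrt n\,\big|\|x_s\|^2-1\big|+1.$$

Both random terms come from centred sums of independent variables and have bounded second moments. Summing over $s$ proves (c). □

### D. The background graph

Fix a good record. Draw $W$ from the signed measure of Lemma 2(a), and let $f_0$ be the density of

$$\rho PWP+\sqrt{1-\rho^2}\,Y.$$

For a density $f$, let

$$f^X(Y)=f(Y-X)\,e^{\operatorname{tr}(XY)/2-\operatorname{tr}X^2/4}$$

be the density of its translate by $X$. In particular, $1^X$ is the density of $X+Y$.

**Lemma 4.** *There is a regular $f_1$ with $\|f_1-f_0\|_1=o(1)$ and $\|f_1\|_1\le1+o(1)$, such that $\mathcal N(f_1^X)=o(1)$ and $\mathcal N(1^X)=o(1)$ whenever $\max_e|X_e|\le\tau$. The bounds are uniform over such $X$ and over good records.*

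*Proof:* Uniformity over records follows because Lemma 2 applies to every sequence of good records.

Write $\mathcal PY=PYP$. Let $l_1(Y),\dots,l_{nT}(Y)$ be the entries of $(P+2^{-1/2}UU^T)YU$, so that $\sum_jl_j^2=\frac12\|Y-\mathcal PY\|_F^2$. Put $c_1=\rho^2/(1-\rho^2)$. With $c_n$ normalizing the Gaussian product below,

$$f_0(Y)=c_n\prod_je^{-c_1l_j(Y)^2/2}\;\mathbb E_{u,Y'}F_u(\bar W),\qquad \bar W=\rho\mathcal PY+(\mathrm{Id}-\rho^2\mathcal P)^{1/2}Y'.\tag{9}$$

*Limiting the frequencies.* The Gaussian factors grow too fast in imaginary directions, so we modify them. Put $L_1=\log n$, $\epsilon_n=3e^{-L_1^2/(5c_1)}$ and

$$\varphi(x)=\mathbb E\big[e^{i\sqrt{c_1}Zx}\,\mathbf 1\{\sqrt{c_1}|Z|\le L_1\}\big].$$

For real $x$ and complex $w$,

$$|\varphi(x)-e^{-c_1x^2/2}|\le\epsilon_n,\qquad|\varphi(x+w)|\le(e^{-c_1x^2/2}+\epsilon_n)\,e^{2L_1|w|}.\tag{10}$$

Indeed, when $|w|>L_1/(4c_1)$, use $|\varphi(x+w)|\le e^{L_1|w|}$. Otherwise, a Chernoff bound shows that $\varphi(x+w)$ is within $2e^{-L_1^2/(4c_1)}$ of $e^{-c_1(x+w)^2/2}$. The modulus of the latter is at most $e^{-c_1x^2/2+2L_1|w|}$ if $|x|\le L_1/c_1$, and at most $\epsilon_n/3$ if not.

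Define $f_1$ by replacing each Gaussian factor in (9) by $\varphi(l_j)$. Its integrand is dominated by

$$\tilde f(Y,Y',u)=c_n\prod_j\big(e^{-c_1l_j^2/2}+\epsilon_n\big)\,\tilde F_u(\bar W).$$

Under the reference law, $\bar W$ has law $\Gamma$ and is independent of the $l_j$. Deleting one Gaussian factor multiplies the integral by at most $\sqrt{1+c_1}$. Expanding the product and using Lemma 2(c), we get $\mathbb E\tilde f=1+o(1)$ and $\|f_1-f_0\|_1=o(1)$.

*Derivatives.* Put

$$R=\frac{\sqrt n}{k}\,P\sum_j\ell'(B+u_j-\bar W/\sqrt n)\,P,\qquad g_e=\tau(2+|R_e|).$$

Let $\Delta$ be complex symmetric with zero diagonal. The row bound on $U$ gives $\sum_j|l_j(\Delta)|\le n^{-1/2+o(1)}\sum_e|\Delta_e|$. By (6) and (10), the integrand of $f_1(Y+\Delta)\,e^{\operatorname{tr}(X\Delta)/2}$ has modulus at most

$$\tilde f\,\exp\sum_e\big(g_e|\Delta_e|+\tau^2|\Delta_e|^2\big).$$

Cauchy's estimate with radii $1/g_e$ bounds its mixed derivative in $(\Delta_e)_{e\in I}$ at zero by $\tilde f\prod_{e\in I}4g_e$. Let $\tilde{\mathbb E}$ denote expectation under the probability law tilted by $\tilde f$. Minkowski's and Jensen's inequalities give

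$$\mathcal N(f_1^X)\le(1+o(1))\Big(\tilde{\mathbb E}\prod_e\big[1+(4g_e\,\omega(Y_e+X_e))^r\big]-1\Big)^{1/r}.\tag{11}$$

Put $b_e=|Y_e|+|R_e|$. By the choice of $r$, each factor is at most $1+Cn^{-4}(1+b_e)^{r^2+r}$. Its logarithm is therefore at most $n^{-3}+o(1)(b_e-\log n)_+^2$.

*Concentration.* Expand the product in $\tilde f$, and condition on $u$ and on the chosen term. The law of $(Y,Y')$ is then uniformly strongly log-concave, because $\nabla\log\tilde F_u$ is $O(k/n)$-Lipschitz. Under such a law, Lipschitz functions are subgaussian about their means [26]. The pair $(Y,R)$ is an $O(1)$-Lipschitz function of $(Y,Y')$.

The law of $\bar W$ is proportional to $\tilde F_u\Gamma$, so it is invariant under conjugation by diagonal sign matrices. Hence $\bar W$ and $\ell'(B+u_j-\bar W/\sqrt n)$ have diagonal means. The mean of $Y$ is $\rho\mathcal P$ applied to the mean of $\bar W$. By Lemma 2(b) and (8), the means of $Y_e$ and $R_e$ are $o(1)$.

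Consequently, $\big(\sum_e(b_e-\log n)_+^2\big)^{1/2}$ vanishes whp. It is also $O(1)$-Lipschitz, and so uniformly subgaussian. The expectation in (11) therefore tends to one. The same argument with $\tilde f=1$ and $R=0$ treats $1^X$. □

The density $\mathcal R_\rho f_1$ has integral $1+o(1)$. By Theorem 1 and Lemma 4, its total variation norm is also $1+o(1)$. It is therefore within $o(1)$ of the probability density proportional to $|\mathcal R_\rho f_1|$.

Draw the *background graph* $A^0$ from that probability density, independently of $(\sigma,G)$ given the record. For a record that is not good, take the empty graph. We never need to sample $A^0$ efficiently, since it will be supplied as advice.

**Algorithm 1** Graph with cues from a planted vector

1. Take a record and its background graph $A^0$ as advice, and $G$ as input.
2. Compute $M$ from (7), and clip its off-diagonal entries to $[-\tau,\tau]$.
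3. Draw the edges independently, with $\mathbb EA_e=\rho A_e^0+\rho^3M_e$.
4. Output the graph $A$ and the cues $c$.

If $E^0$ is the edge set of $A^0$, the edge probability in step 3 is

$$\rho\mathbf 1_{e\in E^0}+(1-\rho)q+\rho^3\sqrt{q(1-q)}\,M_e.\tag{12}$$

Since $\tau=o(\sqrt q)$, it lies between $(1-\rho)q/2$ and $1-(1-\rho)/4$ for large $n$.

## IV. Asymptotic Error Analysis

Let $\mathbb P_1$ be the law of $(\sigma,c,A)$ when the labels are independent Bernoulli($\kappa$), the cues are as before, and the edges are conditionally independent with $\mathbb E[A_{ij}\mid\sigma,c]=\rho^3\vartheta\sigma_i\sigma_j$. We first show that Algorithm 1 reaches every event of constant probability under $\mathbb P_1$.

**Proposition 1.** *For every $\varepsilon>0$ there is $C$ such that the following holds for large $n$. Draw the record, $G$ and $A^0$ as in Section III. If $\mathbb P_1(\mathcal A)\ge\varepsilon$, then with probability at least $n^{-C}$ the record is good and Algorithm 1 produces $(\sigma,c,A)\in\mathcal A$.*

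*Proof:* Let $A^*$ be the graph obtained by using $M^*$ in place of $M$, and let $\mathcal G$ be the event of Lemma 3(b).

On $\mathcal G$, step 3 maps the signed law $\mathcal R_\rho f_1$ exactly to $\mathcal R_{\rho^2}f_1^{\rho M^*}$. Indeed, both resulting laws give $\prod_{e\in I}A_e$ the integral

$$\mathbb E\Big[f_1(Y)\prod_{e\in I}(\rho^2Y_e+\rho^3M_e^*)\Big].$$

Put $\bar f=\mathbb E[\mathbf 1_{\mathcal G}f_1^{\rho M^*}\mid\sigma,c]$. It is regular because $M^*$ is bounded on $\mathcal G$. On average over $(\sigma,c)$, the conditional density of $A^*$ is within $o(1)$ of $\mathcal R_{\rho^2}\bar f$.

Now $f_0^{\rho M^*}$ is the signed density of

$$\rho\big(\vartheta\sigma\sigma^T+N_0+P(\Sigma+W)P\big)+\sqrt{1-\rho^2}\,Y.$$

By Lemma 2(a), averaging over $H$ turns $\Sigma+W$ into an independent matrix with law $\Gamma$. By Lemma 3(a), averaging next over the record given $(\sigma,c)$ yields the density $f_\sigma=1^{\rho\vartheta\sigma\sigma^T}$. Lemmas 3(b) and 4 thus give $\mathbb E\|\bar f-f_\sigma\|_1=o(1)$. Since $\mathcal N$ is a seminorm, Theorem 1 and Lemma 4 give

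$$\mathbb E\|\mathcal R_{\rho^2}(\bar f-f_\sigma)\|_1\le\mathbb E\big[\|\bar f-f_\sigma\|_1+\mathcal N(\bar f)+\mathcal N(f_\sigma)\big]=o(1).$$

But $\mathcal R_{\rho^2}f_\sigma$ is exactly the conditional density of the graph under $\mathbb P_1$. Hence the law of $(\sigma,c,A^*)$ is within $o(1)$ of $\mathbb P_1$ in total variation.

Finally, condition on everything except the draws in step 3. By Lemma 3, for a large constant $C_1$, the following hold together with probability at least $\varepsilon/4$:

- the event $\mathcal G$ occurs;
- $\|M-M^*\|_F^2\le C_1\log n$;
- the conditional probability that $(\sigma,c,A^*)\in\mathcal A$ is at least $\varepsilon/4$.

Clipping does not increase distances. By (12), the conditional laws of $A^*$ and $A$ therefore satisfy

$$1+\chi^2(A^*\,\|\,A)\le\exp(C\|M-M^*\|_F^2)\le n^{CC_1}.$$

By Cauchy–Schwarz, the conditional probability that $(\sigma,c,A)\in\mathcal A$ is at least $(\varepsilon/4)^2n^{-CC_1}$. □

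We can now prove the main result.

**Theorem 2.** *Assume PV($\delta$), and let $n^{-\delta'}\le q\le1/2$ for some $\delta'<\delta$. Let $\hat S$ be the output of any efficient algorithm given $G(K,n,p,q)$ and the cues. Then, for every $\varepsilon>0$,*

$$\lim_{n\to\infty}\mathbb P\left(\frac{|\hat S\Delta S|}{K}\le\mathcal E(\mu^+)-\varepsilon\right)=0.$$

*Consequently, for all but countably many $\lambda$, the infimum of the asymptotic error over efficient algorithms equals the BP error $\mathcal E(\mu^{(\infty)})$.*

*Proof:* Suppose otherwise. After decreasing $\varepsilon$, some efficient algorithm attains the stated error with probability at least $\varepsilon$, for infinitely many graph sizes $n_0$. Choose constants in the following order:

1. $\gamma_1$ with $\theta\psi(\gamma_1)<\gamma_1$ and $\mathcal E(\gamma_1)>\mathcal E(\mu^+)-\varepsilon/4$;
2. $\Theta>\theta$ with $\Theta\psi(\gamma_1)<\gamma_1$;
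3. $\rho<1$ and $\varepsilon_2\in(0,\kappa\varepsilon/4)$ with $\rho^6\Theta>(1+\varepsilon_2)\theta$.

Apply Section III with $n=\lceil(1+\varepsilon_2)n_0\rceil$ and $q=q(n_0)$.

We first pass from a fixed subgraph size to independent labels. Given a sample from $\mathbb P_1$, select $n_0$ nodes uniformly, in random order. Resample each pair among them with a suitable probability, so that the edge probability inside $S$ drops to $p(n_0)$. This is possible by the third choice above. Run the algorithm on the result, and declare all unselected nodes to be outside $\hat S$.

With probability at least $3/4$ we have $\big||S|-\kappa n\big|\le\sqrt n$. For any such $S$, the local limit theorem for the hypergeometric law shows that the selection contains exactly $\lfloor\kappa n_0\rfloor$ members with probability $\Omega(n^{-1/2})$. Given this, the algorithm receives exactly its intended input distribution.

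Hence there is an event $\mathcal A$ with $\mathbb P_1(\mathcal A)\ge\varepsilon/4$ on which the procedure, with probability $\Omega(n^{-1/2})$ over its own randomness, returns a set satisfying

$$|\hat S\Delta S|\le\kappa n\big(\mathcal E(\gamma)-\varepsilon/2\big)+1.\tag{13}$$

Here we used $\mathcal E(\gamma)\ge\mathcal E(\gamma_1)$.

Run this procedure on the output of Algorithm 1. By Proposition 1, with probability at least $n^{-C}$ the record is good and (13) holds. By averaging, we can fix one good record and one background graph for which (13) has conditional probability at least $n^{-C}$. Given these, $G$ is exactly a planted vector instance for the fixed vector $m$, and $\min_im_i(1-m_i)\ge n^{-o(1)}$.

The advice consists of $A^0$, $c$, $m$, $U$ and the $o_s,w_s$. Polynomially many bits suffice, because an error of $n^{-2}$ in the entries of $M$ changes the $\chi^2$ bound above by at most a constant factor.

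Let $\hat\sigma$ be the indicator of $\hat S$. Writing $\sigma_i=m_i+\sqrt{m_i(1-m_i)}\,\zeta_i$, we have

$$|\hat S\Delta S|\ge\sum_i\min(m_i,1-m_i)-\sum_i(2\hat\sigma_i-1)\sqrt{m_i(1-m_i)}\,\zeta_i.$$

Since the record is good, the first sum is $\kappa n\mathcal E(\gamma)+o(n)$. Under (13), the second sum is therefore at least $\kappa\varepsilon n/4$ for large $n$.

The vector with entries $(2\hat\sigma_i-1)\sqrt{m_i(1-m_i)}$ has norm at most $\sqrt n$. After normalization, its inner product with $\zeta$ is at least $\kappa\varepsilon\sqrt n/4$. We have found it efficiently with probability at least $n^{-C}$, for infinitely many $n$. This contradicts PV($\delta$).

The last assertion follows from Section II-B. □

The proof explains why the constant is exact. The side-information can be simulated up to a fixed point of the recursion, and the decoys can be cancelled when that fixed point is stable. Theorem 1 carries both steps over to graphs at an arbitrarily small cost in SNR.

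## V. Small Subgraphs

In [1], $\alpha$ is fixed as $\kappa\to0$, and the threshold disappears. The critical scale is $\alpha=s\kappa$, which corresponds to about $sK^2/n$ cues. For $s\ge0$, define

$$\Phi_s(\mu)=e^\mu+s\beta^2\,\mathbb E\frac1{\beta+(1-\beta)e^{-\mu/2-\sqrt\mu Z}},\qquad \lambda_c(s,\beta)=\max_{\mu>0}\frac{\mu}{\Phi_s(\mu)}.$$

**Corollary 1.** *Under the hypotheses of Theorem 2, let $\alpha=s\kappa$, and let $n\to\infty$ and then $\kappa\to0$.*

*(i) If $\lambda>\lambda_c(s,\beta)$, BP with sufficiently many iterations has error tending to zero.*

*(ii) If $\lambda<\lambda_c(s,\beta)$, every efficient algorithm has limiting error at least one, which is the error of the empty set.*

*Proof:* By (2) and dominated convergence, $\theta\psi\to\lambda\Phi_s$ as $\kappa\to0$. The functions are monotone and the limit is continuous, so the convergence is uniform on compact sets.

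(i) On any fixed interval $[0,\mu_1]$ we have $\theta\psi(\mu)>\mu$ for small $\kappa$. Restricting the second expectation in (2) to $Z\ge0$ also gives

$$\theta\psi(\mu)\ge\frac\lambda8\min(\kappa^{-1},e^{\mu/2}).$$

Taking $\mu_1$ large, we obtain $\mu^{(\infty)}\ge\lambda/(8\kappa)$. Finally, $\mathcal E(\mu)\le\kappa^{-1}e^{-\mu/8}$.

(ii) There is $\mu_0$, independent of $\kappa$, with $\theta\psi(\mu_0)<\mu_0$ for small $\kappa$. Since $\min(m,1-m)\ge m(1-m)$,

$$\mathcal E(\mu^+)\ge\mathcal E(\mu_0)\ge1-\psi(\mu_0)/\kappa\ge1-\mu_0/(\theta\kappa)=1-O(\kappa).$$

Now apply Theorem 2. □

Without cues, $\lambda_c=\max_\mu\mu e^{-\mu}=1/e$. As the cues become exact, $\beta\to1$, the boundary tends to $\lambda e^{s\lambda}=1/e$.

## VI. Conclusions

We showed that, under a planted vector assumption with polynomial slack, the BP recursion with imperfect cues gives the smallest error that efficient algorithms can attain on the graph itself. Below $\lambda=1/e$, cues are then necessary for recovering a small subgraph, and Corollary 1 gives their critical number. The rounding inequality is unconditional, and it may allow other Gaussian reductions to be transferred to graphs without losing constants. Average degrees below $n^{2/3}$ remain open, because step 3 of Algorithm 1 needs the degree to exceed the dimension of the subspace.
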